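# Probabilistic Label Trees Match Bounded-Norm Softmax Classifiers at a Dot-Product Cost Independent of the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dot products a probabilistic label tree needs to match a flat softmax classifier, when the features lie in the unit ball and the flat weights have norm at most $R$. For every distribution, a tree grown greedily on the Jensen bound comes within $\varepsilon$ of the flat log loss at depth $O(R^2/\varepsilon)$. The same tree competes with every hierarchical softmax, and it reaches any fixed error at logarithmic depth on classes separated by a fixed margin. Without the Jensen relaxation there need be no loss at all: the softmax is exactly the output distribution of an infinite label tree that uses $O(R^2/\log R)$ dot products in expectation. Both bounds in $R$ are optimal in the worst case, and neither depends on the number of classes or the dimension. We count dot products along a randomly routed path; the trees themselves are exponentially large or infinite.

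## 1. Introduction

In this paper, we ask how many dot products a label tree needs in order to do the work of a flat classifier. A flat classifier with $K$ classes computes $K$ of them for every example. The label trees of Bengio et al. [4] and Deng et al. [10] compute only those that lie along one path.

In [15], Liu et al. make the tree probabilistic, with softmax gates at the branch nodes and categorical distributions at the leaves. Maximizing the likelihood of the whole tree is impractical, so they apply Jensen's inequality and grow it one node at a time. Their trees are much cheaper than a flat classifier, but also less accurate. This leaves open how deep such a tree must grow to close the gap, whether likelihood favors efficient trees, and what the Jensen relaxation costs.

We answer these questions for features in the unit ball, with no assumption on the arrangement of the weight vectors.

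- **Stagewise growth.** At depth $D$, a binary tree grown on the Jensen bound has log loss within $160R^2/D$ of every flat classifier of norm $R$, for every distribution (Theorem 1). The same holds against every hierarchical softmax, with $R^2$ replaced by its expected sum of squared weight norms along a path. The node criterion of [15] gives the rate $O((R^4/D)^{1/3})$.
- **Balance.** If the convex hulls of the classes are a fixed distance apart, both criteria reach any fixed error at depth $O(\log K)$ (Theorem 2).
- **Exact representation.** Every flat classifier of norm $R\ge2$ equals an infinite label tree with expected cost $O(R^2/\log R)$. Finite trees reach any precision within the same cost bound (Theorem 3).
- **Optimality.** The rates $R^2/D$ and $R^2/\log R$ cannot be improved, even by algorithms that see the exact values of adaptively chosen dot products (Theorems 4 and 5).

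Thus, in the worst case, bringing the Jensen bound within a small $\varepsilon$ of the flat classifier costs $\Theta(R^2/\varepsilon)$ dot products. Doing the same for the likelihood itself costs $\Theta(R^2/\log R)$, however small $\varepsilon$ is.

As in [15], efficiency means the number of dot products. We claim neither polynomial size nor efficient construction, and the constant in Theorem 3 is very large. The learning results concern the distribution on which the tree is grown, and we give no sample bounds.

## 2. Overview of the Model

Features $x$ lie in the unit ball $B\subset\mathbb R^d$, and labels $y$ lie in $\{1,\dots,K\}$. The letters $C,C',C_1,\dots$ and $c_0$ denote positive absolute constants, and $\sigma(t)=1/(1+e^{-t})$. A *flat classifier of norm $R$* is

$$f(y|x)=\frac{e^{\beta_y+w_y\cdot x}}{\sum_j e^{\beta_j+w_j\cdot x}},\qquad \|w_y\|\le R, \tag{1}$$

with arbitrary real biases $\beta_y$. We assume $R\ge2$.

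A *label tree* $T$ has three kinds of nodes.

- A *gate* sends $x$ to child $+1$ with probability $\sigma(w\cdot x+\beta)$, and otherwise to child $-1$. It costs one dot product.
- A *chance node* picks a child from a fixed distribution. It is a softmax node with zero weights, and costs nothing. In an infinite tree it may draw an integer or a Gaussian vector.
- A *leaf* $\ell$ holds a categorical distribution $q_\ell$.

Routing $x$ at random gives a random leaf $\ell$, and the tree's distribution is $p_T(y|x)=\mathbb E[q_\ell(y)\mid x]$. The *cost* at $x$ is the expected number of gates visited. For a distribution of $(x,y)$, Jensen's inequality gives

$$L(T):=\mathbb E[-\log p_T(y|x)]\ \le\ \mathbb E[-\log q_\ell(y)]=:\bar L(T). \tag{2}$$

We call $\bar L(T)$ the *Jensen bound*, and write $L(f)=\mathbb E[-\log f(y|x)]$.

Our lower bounds hold for every *query algorithm*. Such an algorithm adaptively chooses vectors $g$, learns $g\cdot x$ exactly, and has unlimited memory, computation and randomness. This covers trees of any branching factor and any search over several branches.

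### 2.1. Previous Work on Fast Classification

In [14], Kearns and Mansour analyze top-down tree growth under a weak learning assumption. The multi-class guarantees in [8, 9, 12] also assume that good splits exist. Here we prove that they do. In [6], Cattaneo et al. obtain $1/D$ training error rates for oblique regression trees, and we use the same kind of recurrence. The argument for balance in [15] rests on identifiability. It assumes that a tree generated the data, and gives no bound on loss in terms of depth.

Random projection preserves a margin $\gamma$ with $O(\log K/\gamma^2)$ dot products [2]. In [19], Papageorgiou et al. analyze random hyperplane codes for Gaussian classes. Neither result concerns trees grown by likelihood. Our proofs use random hyperplanes in the manner of [7].

Fast softmax samplers based on kernels [5, 22] or clusters [3] are approximate. The cover tree sampler of Zaheer et al. [26] is exact, but its guarantee depends on the intrinsic dimension.

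Our exact construction is a Bernoulli factory [13]. Consistent polynomial approximations go back to Nacu and Peres [18], and higher-order corrections to Holtz et al. [11]. Versions for dice appear in [17, 24]. We need bounds independent of both the input and output alphabets, and obtain them by combining the jackknife [21] with a randomized telescoping sum [23]. Repairing an approximate sampler with a rare expensive step is folklore. Theorem 4 uses a change of measure, as do lower bounds for adaptive sensing [1].

## 3. Learning the Tree Stagewise

### 3.1. Two Learning Criteria

We expand every node into two children, down to depth $D$. As in [15], a node $s$ is trained on the distribution $P_s$ of $(x,y)$ given that $s$ is reached. Each leaf holds the label distribution of its own $P_s$.

At one node, let $\pi$ be the label distribution and let $c=\pm1$ be the outcome of the gate. There are two natural criteria.

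**Rule A** optimizes the Jensen bound. With the best child distributions, a gate lowers that bound by the mutual information $I(y;c)$. The rule picks any gate attaining at least half the supremum of $I(y;c)$.

**Rule B** is the criterion of [15, Equation (7)]. It picks a gate and distributions $a_+,a_-$ attaining at least half the supremum of

$$G=\mathbb E\log\frac{\sum_c P(c|x)\,a_c(y)}{\pi(y)}.$$

Both rules are controlled by the spread of the class means,

$$V=\mathbb E\|\bar x_y-\bar x\|^2,\qquad \bar x_y=\mathbb E[x|y],\quad \bar x=\mathbb Ex.$$

For a gate, put $h_y=\big(\sum_c(\sqrt{P(c|y)}-\sqrt{P(c)})^2\big)^{1/2}$. The standard inequality

$$\|\sqrt p-\sqrt q\|_2^2\le \mathrm{KL}(p\|q) \tag{3}$$

gives $\mathbb E h_y^2\le I(y;c)$.

### 3.2. Finding an Informative Gate

**Lemma 1.** *For any distribution on $B\times\{1,\dots,K\}$, the supremum of $I(y;c)$ over gates is at least $V/80$.*

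*Proof.* The hard test $g\cdot x>t$ is the pointwise limit of the gates $\sigma(k(g\cdot x-t)-\sqrt k)$, so it suffices to treat hard tests. Take $g\sim N(0,I_d)$. For $t\ne0$, let $A$ be the side of the test that does not contain the origin. Since $\|x\|\le1$, both $\mathbb E_gP(A|y)$ and $\mathbb E_gP(A)$ are at most $e^{-t^2/2}$. Also

$$|P(A|y)-P(A)|\le h_y\big(\sqrt{P(A|y)}+\sqrt{P(A)}\big).$$

Write a difference of means as the integral of a difference of distribution functions, and apply Cauchy–Schwarz in $g$. For each $y$,

$$\sqrt{\tfrac2\pi}\,\|\bar x_y-\bar x\|=\mathbb E_g|g\cdot(\bar x_y-\bar x)|\le\int\mathbb E_g|P(A|y)-P(A)|\,dt\le\int 2e^{-t^2/4}(\mathbb E_gh_y^2)^{1/2}dt.$$

With $t\sim N(0,2)$, the right side is at most $4\sqrt\pi\,(\mathbb E_{g,t}h_y^2)^{1/2}$. Squaring and averaging over $y$ gives $V\le 8\pi^2\,\mathbb E_{g,t}I(y;c)$, and $8\pi^2<80$. $\square$

Rule B may prefer a very soft gate, which carries less information than its likelihood gain suggests. The loss is at most quadratic.

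**Lemma 2.** *Any gate and any $a_+,a_-$ satisfy $G\le\sqrt{8I(y;c)}$.*

*Proof.* Let $b(y)=\sum_cP(c|y)a_c(y)$ and $\bar a=\sum_cP(c)a_c$. Since $\sqrt{P(c|y)}\le\sqrt{P(c)}+h_y$, the triangle inequality gives

$$\sqrt{b(y)}\le\sqrt{\bar a(y)}+h_y\sqrt{a_+(y)+a_-(y)}.$$

Applying Jensen's inequality twice and then Cauchy–Schwarz,

$$G\le\sum_y\pi(y)\log\frac{b(y)}{\pi(y)}\le2\log\sum_y\sqrt{\pi(y)b(y)}\le2\log\Big(1+\sqrt{2\,\mathbb Eh_y^2}\Big)\le\sqrt{8I(y;c)}.\qquad\square$$

The choice $a_c=P(\cdot|c)$ has $G\ge I(y;c)$ by Jensen's inequality, so the supremum of $G$ is also at least $V/80$. The chosen gate therefore satisfies

$$I(y;c)\ge V/160\quad\text{(Rule A)},\qquad I(y;c)\ge (V/160)^2/8\quad\text{(Rule B)}. \tag{4}$$

### 3.3. Competing with Every Hierarchy

A *hierarchical softmax* [16] is a finite tree with one leaf per label. Each node chooses among its children $v$ with probabilities proportional to $e^{\beta_v+w_v\cdot x}$. Its shape and branching factors are arbitrary. Define its *energy* by

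$$\mathcal E=\mathbb E_y\sum_{v\text{ on the path to }y}\|w_v\|^2,$$

where the root is omitted. A flat classifier of norm $R$ is the case of depth one, and has $\mathcal E\le R^2$. The next lemma says that such a model can beat a constant prediction only if the class means are spread out.

**Lemma 3.** *For any distribution and any hierarchical softmax $f$, we have $H(y)-L(f)\le\sqrt{\mathcal EV}$, where $H$ denotes entropy.*

*Proof.* Let $\bar x_v=\mathbb E[x\mid y\text{ is below }v]$. Fix an internal node $u$ of positive probability, condition on $y$ being below $u$, and let $v$ be the child leading to $y$. The log of the branch probability $f_u(v|x)$ is concave in $x$, so

$$\log f_u(v|x)\le\log f_u(v|\bar x_u)+(w_v-\bar w)\cdot(x-\bar x_u),\qquad \bar w=\sum_{v'}f_u(v'|\bar x_u)w_{v'}.$$

Take expectations. The first term is at most $\mathbb E\log P(v|u)$ by Gibbs' inequality. The second equals $\mathbb E\,w_v\cdot(\bar x_v-\bar x_u)$.

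Now weight by the probability of $u$ and sum over $u$. If $v_0,v_1,\dots$ is the path to $y$, then

$$H(y)-L(f)\le\mathbb E\sum_{j\ge1}w_{v_j}\cdot(\bar x_{v_j}-\bar x_{v_{j-1}})\le\Big(\mathcal E\cdot\mathbb E\sum_{j\ge1}\|\bar x_{v_j}-\bar x_{v_{j-1}}\|^2\Big)^{1/2}.$$

The sequence $\bar x_{v_j}$ is a martingale from $\bar x$ to $\bar x_y$, so the last expectation equals $V$. $\square$

**Theorem 1.** *Let $T_D$ be grown to depth $D\ge1$ on any distribution with $\|x\|\le1$. For every hierarchical softmax $f$ of energy $\mathcal E$,*

$$\bar L(T_D)\le L(f)+\frac{160\,\mathcal E}{D}\quad\text{(Rule A)},\qquad \bar L(T_D)\le L(f)+C\Big(\frac{\mathcal E^2}{D}\Big)^{1/3}\quad\text{(Rule B)}.$$

*Proof.* Let $s_k$ be the node reached at depth $k$. Then $\bar L(T_k)=H(y|s_k)$. Put $\Delta_k=H(y|s_k)-L(f)$. This sequence is nonincreasing, and we may assume $\Delta_D>0$.

Apply Lemma 3 under each $P_{s_k}$. The losses and energies of $f$ under these distributions average to $L(f)$ and $\mathcal E$. By Cauchy–Schwarz, $\Delta_k^2\le\mathcal E\cdot\mathbb EV_{s_k}$.

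The difference $\Delta_k-\Delta_{k+1}$ is the average information of the gates at depth $k$. Under Rule A, (4) gives $\Delta_k-\Delta_{k+1}\ge\Delta_k^2/(160\mathcal E)$, and hence

$$\Delta_{k+1}^{-1}\ge\Delta_k^{-1}+1/(160\mathcal E).$$

Under Rule B, (4) and convexity give $\Delta_k-\Delta_{k+1}\ge\Delta_k^4/(C\mathcal E^2)$, and hence $\Delta_{k+1}^{-3}\ge\Delta_k^{-3}+3/(C\mathcal E^2)$. Sum over $k<D$. $\square$

By (2), the same bounds hold for $L(T_D)$. The algorithm knows nothing about $f$ or its hierarchy, and $f$ need not describe the data correctly.

### 3.4. Margins and Balanced Trees

The same inequalities show that likelihood produces logarithmic depth on separated classes, even when the natural hierarchy of those classes is a long chain.

**Theorem 2.** *Suppose that $\|x\|\le1$ and that the convex hulls of the class supports are at pairwise distance at least $\gamma$. Route $x$ at random through $T_D$ and predict the most likely label at the leaf. The error is at most*

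$$\frac{320\log K}{\gamma^2D}\quad\text{(Rule A)},\qquad C\sqrt{\frac{\log K}{\gamma^4D}}\quad\text{(Rule B)}.$$

*Proof.* Under any $P_s$, each class mean lies in the closed convex hull of its class. For independent labels $y,y'$ drawn from $\pi$,

$$V_s=\tfrac12\mathbb E\|\bar x_y-\bar x_{y'}\|^2\ge\tfrac{\gamma^2}2\Big(1-\sum_y\pi(y)^2\Big)\ge\tfrac{\gamma^2}{2}\big(1-\max_y\pi(y)\big).$$

The error $e_k$ at depth $k$ is nonincreasing, so $\mathbb EV_{s_k}\ge\gamma^2e_D/2$ for $k<D$. By (4), each level lowers $H(y|s_k)$ by at least $\gamma^2e_D/320$ under Rule A, and by at least $\gamma^4e_D^2/C$ under Rule B. The total decrease is at most $\log K$. $\square$

## 4. Representing a Softmax Exactly

Section 6 will show that the Jensen bound cannot converge faster than $R^2/D$. The likelihood itself has no such limit, because errors at different leaves can cancel. This section makes them cancel exactly at cost $O(R^2)$, and Section 5 lowers the cost to the optimal order.

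### 4.1. Choosing the Leaf Distributions

Let $\mathcal P$ be the simplex of distributions on a finite set $\Xi$. Let $\phi$ be smooth near $\mathcal P$ and nonnegative on it. We call $\phi$ *$A$-tame to order $k$* if, along every segment $\mu_t=(1-t)\mu+t\nu$ with $\mu,\nu\in\mathcal P$,

$$\Big|\frac{d^i}{dt^i}\phi(\mu_t)\Big|\le A^i\phi(\mu_t)\qquad(1\le i\le k,\ 0\le t\le1).$$

In particular, $\phi$ changes by a factor of at most $e^{Ah}$ over a parameter interval of length $h$.

**Lemma 4.** *Let $F$ map $\mathcal P$ to distributions on labels, with every coordinate $A$-tame to order 4, where $A\ge1$. There is a random integer $N$ with $\mathbb EN\le CA^2$, and a label distribution $Q(S)$ for each sample $S$, with the following property. For every $\mu\in\mathcal P$, if $\xi_1,\xi_2,\dots$ are i.i.d. from $\mu$ and independent of $N$, then $\mathbb E\,Q(\xi_1,\dots,\xi_N)=F(\mu)$.*

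*Proof.* For a sample $S$ of size $n$, write $F(S)$ for the value of $F$ at its empirical distribution. Let $\mathsf M$ average a function over the $n$ ways to delete one element of $S$. The jackknife estimate is

$$J(S)=nF(S)-(n-1)\mathsf MF(S).$$

Its coordinates sum to one. We claim that for $n\ge\max(4,A)$,

$$|J_y-F_y|\le\frac{CA^2}{n}F_y,\qquad |J_y-\mathsf MJ_y|\le\frac{CA^4}{n^3}F_y, \tag{5}$$

where all terms are evaluated at $S$.

Let $\hat\mu$ be the empirical distribution of $S$, and put $e_i=\delta_{\xi_i}-\hat\mu$. Let $a_k=\frac1n\sum_iD^kF_y(\hat\mu)[e_i,\dots,e_i]$, so that $|a_k|\le A^kF_y$. Deleting $i$ moves $\hat\mu$ by $-e_i/(n-1)$. Deleting $i$ and $j$ moves it by $-(e_i+e_j)/(n-2)$.

Since $\sum_ie_i=0$, first-order terms average to zero. For the same reason, the averages of $D^2F_y[e_i,e_j]$ and $D^3F_y[e_i,e_i,e_j]$ over $i\ne j$ are $-a_2/(n-1)$ and $-a_3/(n-1)$. Taylor's formula gives

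$$\mathsf MF_y=F_y+\frac{a_2}{2(n-1)^2}-\frac{a_3}{6(n-1)^3}+O\Big(\frac{A^4F_y}{n^4}\Big),$$

$$\mathsf M^2F_y=F_y+\frac{a_2}{(n-1)(n-2)}-\frac{(n-4)a_3}{3(n-1)(n-2)^3}+O\Big(\frac{A^4F_y}{n^4}\Big).$$

To bound the remainders, apply tameness on the segment from the empirical distribution of the retained points to that of the deleted points. The point $\hat\mu$ lies on it at parameter $1/n$ or $2/n$.

The first expansion proves the first part of (5). For the second, we have

$$J_y-\mathsf MJ_y=nF_y-2(n-1)\mathsf MF_y+(n-2)\mathsf M^2F_y.$$

The terms in $F_y$ and $a_2$ cancel, and the coefficient of $a_3$ is $n/(3(n-1)^2(n-2)^2)$. This proves (5).

Take $n_0=\lceil C_1A^2\rceil$ with $C_1$ large, and put $\epsilon_n=(n_0/n)^2$. For $n>n_0$, let $\Pr(N=n)=\epsilon_{n-1}-\epsilon_n$. Then $\mathbb EN\le3n_0$. On samples of size $n$, define

$$Q=\frac{(1-\epsilon_n)J-(1-\epsilon_{n-1})\mathsf MJ}{\epsilon_{n-1}-\epsilon_n}=J+\frac{1-\epsilon_{n-1}}{\epsilon_{n-1}-\epsilon_n}(J-\mathsf MJ).$$

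Its coordinates sum to one. Since $\epsilon_{n-1}-\epsilon_n\ge2n_0^2/n^3$, (5) gives $Q_y\ge(1-C/C_1-C/C_1^2)F_y\ge0$.

Finally, let $S_n=(\xi_1,\dots,\xi_n)$. We have $\mathbb E\,\mathsf MJ(S_n)=\mathbb EJ(S_{n-1})$ and $\epsilon_{n_0}=1$, so

$$\sum_{n_0<n\le n'}\Pr(N=n)\,\mathbb EQ(S_n)=(1-\epsilon_{n'})\,\mathbb EJ(S_{n'}).$$

By (5) and the law of large numbers, this tends to $F(\mu)$. $\square$

### 4.2. Reading Scores from Random Gates

To use Lemma 4, we need one cheap experiment from which every class score can be recovered through bounded statistics.

Write $w_y=\|w_y\|u_y$ with $u_y$ a unit vector. A *probe* draws $g\sim N(0,I_d)$ at a chance node, then passes $x$ twice through the gate $\sigma(2g\cdot x)$. Given $g$, the outcomes $b,b'$ are independent with mean $\tanh(g\cdot x)$. The probe records

$$\xi^{(0)}=bb',\qquad \xi^{(y)}=b\,\mathrm{sign}(g\cdot u_y)\quad(1\le y\le K).$$

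Thus $\Xi=\{\pm1\}^{K+1}$, and a probe costs two dot products with $x$. Let $\mu_x$ be its distribution.

**Lemma 5.** *There is a smooth, compactly supported $\Phi:\mathbb R^2\to\mathbb R$, independent of $d$, $K$ and the weights, such that $u_y\cdot x=\Phi(\mathbb E_{\mu_x}\xi^{(y)},\mathbb E_{\mu_x}\xi^{(0)})$ for all $x\in B$ and all $y$.*

*Proof.* Put $t=u_y\cdot x$ and $\rho=\|x\|^2$. For $v\ge0$ let $\kappa(v)=\mathbb E\,\mathrm{sech}^2(\sqrt vZ)$, where $Z$ is standard normal. Then

$$\mathbb E\xi^{(y)}=\sqrt{\tfrac2\pi}\int_0^t\kappa(\rho-s^2)\,ds,\qquad \mathbb E\xi^{(0)}=1-\kappa(\rho). \tag{6}$$

The second identity follows from $\tanh^2=1-\mathrm{sech}^2$. For the first, let $(U,W)$ be centered Gaussian with variances $1,\rho$ and covariance $t$. The expectation $\mathbb E[\mathrm{sign}(U)\tanh W]$ vanishes at $t=0$. By Price's formula [20], its derivative in $t$ is $\sqrt{2/\pi}\,\mathbb E[\mathrm{sech}^2W\mid U=0]$. The case $t^2=\rho$ follows by continuity.

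By the heat equation, $\kappa$ is smooth on $[0,\infty)$. It is positive, and $\kappa'<0$ throughout, with $\kappa'(0)=-1$. Extend it smoothly to some interval $(-\eta,\infty)$, keeping these signs.

On the open set $\rho-t^2>-\eta$, the map (6) is injective and has a nonsingular triangular Jacobian. It therefore has a smooth inverse. Let $\Phi$ be the $t$-coordinate of that inverse, multiplied by a smooth cutoff equal to one on the image of $\{t^2\le\rho\le1\}$. $\square$

For every $\mu\in\mathcal P$, whether or not it comes from a feature vector, define

$$z_y(\mu)=\beta_y+\|w_y\|\,\Phi(\mathbb E_\mu\xi^{(y)},\mathbb E_\mu\xi^{(0)}),\qquad p_y(\mu)=\frac{e^{z_y(\mu)}}{\sum_je^{z_j(\mu)}}.$$

Then $p(\mu_x)=f(\cdot|x)$. Along any segment, the first five derivatives of $z_y$ are at most $CR$ in size, so $e^{z_y}$ is $CR$-tame to order 5.

To this order, tameness has three closure properties. Nonnegative combinations of $A$-tame functions are $A$-tame. Tameness constants add under products. The reciprocal of a positive $A$-tame function is $CA$-tame. Hence, for every constant $a$,

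$$p_y\ \text{ and }\ \sigma(\pm(z_y-a))\ \text{ are $CR$-tame to order 5}. \tag{7}$$

Lemma 4 now gives an exact tree of cost $O(R^2)$. It draws $N$, makes $N$ probes, and ends at a leaf holding $Q$.

## 5. Final Algorithm for an Exact Label Tree

With only $O(R^2/\log R)$ probes, the estimated scores have errors that grow with $R$. We remove almost all of this error by rejection sampling. Lemma 4 then removes the rest, on a branch that is rarely taken.

### 5.1. The Fast Branch

In this subsection $R$ exceeds a large absolute constant. Set

$$r=1000,\qquad m=\lceil C_2R^2/\log R\rceil,\qquad M=R^{1/4},\qquad n=\lceil R\rceil.$$

**Algorithm 1** The fast branch.

```
Input: example x
1: Make m probes, with empirical distribution μ̂; set ẑ = z(μ̂), q = p(μ̂)
2: for n rounds do
3:     Draw a label j from q, and draw i uniformly from {1, ..., r}
4:     Pass x through the gate σ(β_j + w_j·x − ẑ_j − log M), i times
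5:     if all i outcomes are +1 then return j
6: end for
7: Return a label drawn from q
```

Unrolled, Algorithm 1 is a label tree with at most $2m+rn$ gates on any path.

For any $\mu\in\mathcal P$, let $\tilde p(\mu)$ be its output distribution when the probes are drawn from $\mu$ and the score $\beta_j+w_j\cdot x$ is replaced by $z_j(\mu)$. The actual output distribution is $\tilde p(\mu_x)$.

**Lemma 6.** *For a suitable $C_2$, along every segment in $\mathcal P$, the error $\tilde p_y-p_y$ and its first four derivatives are at most $Cp_y/R$ in size.*

*Proof.* **Moments.** Fix $\mu$, and put $\omega_j=e^{z_j(\mu)-\hat z_j}$. Since $\Phi$ is Lipschitz, $|\log\omega_j|\le CR(|X_j|+|X_0|)$, where each $X$ is the deviation from its mean of an average of $m$ independent signs. Hoeffding's lemma gives $\mathbb Ee^{\lambda|X|}\le2e^{\lambda^2/(2m)}$. By Cauchy–Schwarz, for $C_2$ large,

$$\mathbb Ee^{r|\log\omega_j|}\le2e^{Cr^2R^2/m}\le2R.$$

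Changing five probes changes $\hat z_j$ by at most $CR/m$, which tends to zero. So even if up to five probes have arbitrary distributions,

$$\mathbb E\,\omega_j^k\le4R\qquad(|k|\le r). \tag{8}$$

Let $\zeta=\sum_jp_j/\omega_j$, so that $q_y=p_y/(\omega_y\zeta)$. By Jensen's inequality, $\zeta^{-2}\le\sum_jp_j\omega_j^2$. Cauchy–Schwarz and (8) then give, under the same conditions,

$$\mathbb E(q_y/p_y)^2\le4R. \tag{9}$$

**Size of the error.** Condition on the probes. The gate for $j$ succeeds with probability $s_j=\omega_j/(M+\omega_j)$. Thus $j$, once proposed, is accepted with probability

$$\frac1r\sum_{i=1}^rs_j^i=\frac{\omega_j\tau_j}{rM},\qquad\text{where }\ \tau_j=1-s_j^r\ge1-(\omega_j/M)^r.$$

Put $\bar\tau=\sum_jp_j\tau_j$. A round succeeds with probability $\alpha=\bar\tau/(rM\zeta)$, and the conditional output distribution is

$$\Psi_y=p_y\frac{\tau_y}{\bar\tau}\big(1-(1-\alpha)^n\big)+(1-\alpha)^nq_y.$$

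Also $\Psi_y\le(n+1)q_y$, since $y$ must be drawn from $q$ before it can be returned.

Consider the event that $\omega_y^r$, $\sum_jp_j\omega_j^r$ and $\sum_jp_j\omega_j^{-r}$ are all at most $R^{125}$. By (8) and Markov's inequality, it fails with probability at most $12R^{-124}$.

On this event, $\tau_y,\bar\tau\ge1-R^{-125}$ and $\zeta\le R^{1/8}$. Hence $(1-\alpha)^n\le\exp(-R^{5/8}/(2r))\le R^{-125}$, and

$$|\Psi_y/p_y-1|\le CR^{-125}(1+q_y/p_y).$$

Off this event, use $|\Psi_y/p_y-1|\le1+(n+1)q_y/p_y$. Taking expectations, with Cauchy–Schwarz and (9), we obtain

$$|\tilde p_y-p_y|\le CR^{-60}p_y\quad\text{on all of }\mathcal P. \tag{10}$$

**The fifth derivative.** Along the segment from $\mu$ to $\nu$,

$$\tilde p_y(\mu_t)=\sum_{S\in\Xi^m}\mu_t^{\otimes m}(S)\,\Psi_y(S,\mu_t).$$

For fixed $S$, the function $\Psi_y$ is a nonnegative combination of products of at most $rn$ gate probabilities. By (7), it is $CR^2$-tame to order 5.

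The $k$th derivative of $\mu_t^{\otimes m}$ is a signed sum of at most $(2m)^k$ product measures. In each of them, $k$ factors have been replaced by $\mu$ or $\nu$. For $k\le5$, (9) shows that $\Psi_y(S,\mu_t)$ has expectation at most $CR^{3/2}p_y(\mu_t)$ under each such measure. Since $m\le CR^2$, Leibniz's rule and (7) give

$$\Big|\frac{d^5}{dt^5}(\tilde p_y-p_y)\Big|\le CR^{12}p_y. \tag{11}$$

**Interpolation.** On an interval of length $h$, a smooth function $\phi$ satisfies

$$\sup|\phi^{(k)}|\le C\big(h^{-k}\sup|\phi|+h^{5-k}\sup|\phi^{(5)}|\big)\qquad(0\le k\le4).$$

This follows from Taylor's formula and the equivalence of norms on polynomials of degree at most four. Apply it on a subinterval of $[0,1]$ of length $h=R^{-13}$ containing $t$. There $p_y$ varies by a bounded factor, so (10) and (11) give the lemma. $\square$

### 5.2. Removing the Remaining Error

**Theorem 3.** *Let $f$ be a flat classifier of norm $R\ge2$, with any number of classes and any dimension. There is an infinite label tree $T$ with $p_T(\cdot|x)=f(\cdot|x)$ and cost at most $CR^2/\log R$ at every $x\in B$. For every $\varepsilon>0$, there is a finite tree with the same cost bound and $|\log p_T(y|x)-\log f(y|x)|\le\varepsilon$ for all $y$ and all $x\in B$.*

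*Proof.* For bounded $R$, use the tree of Section 4.2. Otherwise, put $\delta=R^{-1/2}$ and

$$F=\frac{p-(1-\delta)\tilde p}{\delta}=p-\frac{1-\delta}{\delta}(\tilde p-p).$$

The coordinates of $F$ sum to one. By Lemma 6, the $y$-coordinate of the last term and its first four derivatives are at most $p_y/2$ in size. So $F_y\ge p_y/2$, and by (7), $F_y$ is $C'R$-tame to order 4.

At the root, place a chance node. With probability $1-\delta$ it leads to Algorithm 1. With probability $\delta$ it leads to the tree that makes $N$ probes and ends at the distribution $Q$ given by Lemma 4 for $F$. The output distribution is

$$(1-\delta)\tilde p(\mu_x)+\delta F(\mu_x)=p(\mu_x)=f(\cdot|x).$$

The cost is at most $2m+rn+2\delta\,\mathbb EN=O(R^2/\log R)$.

To make the tree finite, go directly to an arbitrary leaf whenever $N$ exceeds a large $n'$. Then replace each Gaussian $g$ by a finitely valued approximation $\tilde g$, letting the chance node choose $\tilde g$ jointly with the signs of the $g\cdot u_y$. Each probe gate changes by at most $\|g-\tilde g\|/2$, and the number of probes is now bounded. By coupling, the change in $p_T$ can be made arbitrarily small, uniformly on $B$. Since $f$ has a positive minimum, the same is true of $\log p_T$. The cost bound is unaffected. $\square$

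This tree also supports classification, with an accuracy that can be tuned without rebuilding it. Draw $k$ labels by independent traversals, and return the one with the largest flat score. If $p^*=\max_yf(y|x)$, this returns a top label of $f$ with probability at least $1-(1-p^*)^k$. The expected cost is $O(kR^2/\log R)$.

## 6. Understanding the Limits

### 6.1. The Cost of Finding the Label

**Theorem 4.** *Let $\gamma$ be below a small absolute constant, and let $K\ge\gamma^{-7}$. In some dimension there are vectors $u_1,\dots,u_K\in B$ and a distribution on $B\times\{1,\dots,K\}$ such that:*

1. *almost surely, $(u_y-u_j)\cdot x\ge2\gamma$ for all $j\ne y$;*
2. *every query algorithm making at most $c_0\log K/\gamma^2$ queries in expectation outputs $y$ with probability at most $0.1$.*

*Proof.* Put $\Lambda=\log K$, $d=\lceil\Lambda/\gamma^2\rceil$, $a=48\gamma$ and $n=\lfloor\Lambda/(64a^2)\rfloor$. For small $\gamma$, we have $\Lambda\le n\le d\le K^{1/3}$.

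**The class vectors.** Draw $v_1,\dots,v_K$ independently from $N(0,I_d)$. With positive probability, both of the following hold.

(i) We have $d/2\le\|v_y\|^2\le2d$ and $|v_y\cdot v_j|\le d/4$ for all $j\ne y$.

(ii) For every $n\times d$ matrix $U$ with orthonormal rows, fewer than $d$ labels have $\|Uv_y\|^2>16n$.

Property (i) fails with probability at most $CK^2e^{-d/C}$. For (ii), let $W$ be the matrix whose columns are $d$ given vectors $v_y$. We use two standard facts [25]: $\mathbb E\|W\|_{\rm op}\le2\sqrt d$, and a 1-Lipschitz function of standard Gaussians exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

The function $\sup_U\|UW\|_F$ is 1-Lipschitz and has mean at most $2\sqrt{nd}$. It therefore exceeds $4\sqrt{nd}$ with probability at most $e^{-2nd}\le K^{-2d}$. A union bound over at most $K^d$ sets of columns proves (ii). Fix vectors with both properties.

**The distribution.** Let $y$ be uniform and $X=av_y+Z$, where $Z\sim N(0,I_d)$. Put $x=X/(2\sqrt d)$ and $u_j=v_j/\sqrt{2d}$.

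By (i), the signal contributes at least $a/(8\sqrt2)\ge4\gamma$ to $(u_y-u_j)\cdot x$. The noise in each $u_j\cdot x$ has standard deviation at most $1/(2\sqrt d)$. So all $K$ noise terms are at most $\gamma$ in size, except with probability at most $2/K$. Also $\|x\|\le1$, except with probability at most $e^{-d/C}$. Our distribution is that of $(x,y)$ conditioned on these two events. It satisfies part 1.

**The queries.** First consider the unconditioned distribution and a deterministic algorithm with at most $n$ queries to $X$. By orthogonalizing and padding, we may assume that it makes exactly $n$ orthonormal queries $g_1,\dots,g_n$. Let $P_y$ be the law of the answers given $y$, and $P_0$ their law when $X=Z$. Given the past, answer $t$ is $N(a\,g_t\cdot v_y,1)$ under $P_y$ and $N(0,1)$ under $P_0$.

Let $\tau_y$ be the largest $t\le n$ with $\sum_{s\le t}(g_s\cdot v_y)^2\le16n$. This is a stopping time, because the first $t$ answers determine $g_{t+1}$. Let $E_y$ be the event that $\tau_y<n$ or the output is $y$. It is determined by the first $\tau_y$ answers. By (ii), at most $d$ of these events occur on any run, so $\sum_yP_0(E_y)\le d$.

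Put $\theta_t=a(g_t\cdot v_y)\mathbf 1\{t\le\tau_y\}$, which is determined before answer $t$. If the answers are $b_t$, the likelihood ratio of the stopped run is $\Gamma=\exp\sum_t(\theta_tb_t-\theta_t^2/2)$. The variable $\exp\sum_t(2\theta_tb_t-2\theta_t^2)$ has mean one under $P_0$, and $\sum_t\theta_t^2\le16na^2\le\Lambda/4$. Hence $\mathbb E_0\Gamma^2\le K^{1/4}$. By Cauchy–Schwarz, the success probability is at most

$$\frac1K\sum_yP_y(E_y)\le\frac{K^{1/8}}K\sum_y\sqrt{P_0(E_y)}\le K^{1/8}\sqrt{d/K}\le K^{-5/24}.$$

Averaging extends this bound to randomized algorithms, and the conditioning at most doubles it. An algorithm with at most $n/20$ expected queries exceeds $n$ queries with probability at most $0.05$. Its success probability is therefore at most $0.05+2K^{-5/24}\le0.1$. $\square$

Part 1 places the convex hulls of the classes at distance at least $2\gamma$. So for constant error and $K\ge\gamma^{-7}$, the depth of Rule A in Theorem 2 is optimal.

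For large $R$, take $K=\lceil R^7\rceil$, $\gamma=(\log K)/R$, $w_y=Ru_y$ and zero biases. Then $f(y|x)\ge1-1/K$ almost surely. Any sampler within total variation distance $1/2$ of $f$ outputs $y$ with probability above $0.1$, and so needs $\Omega(R^2/\log R)$ expected queries. Theorem 3 is therefore optimal, and in the worst case exactness costs only a constant factor more than a crude approximation.

### 6.2. The Cost of the Jensen Bound

One traversal of the tree in Theorem 3 gives an exact sample, but the distribution stored at its leaf may be far from $f(\cdot|x)$. The Jensen bound scores that single leaf. We now show that this is a harder task.

**Theorem 5.** *For $R\ge2$ and any integer $D\ge R^2$, there is a flat classifier $f$ of norm $R$, and a distribution with $\|x\|=1$ and $y\sim f(\cdot|x)$, with the following property. If a query algorithm makes at most $D$ queries in expectation and then reports a label distribution $q$, then*

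$$\mathbb E[-\log q(y)]\ge L(f)+\frac{R^2}{2048\,D}.$$

*In particular, the right side is a lower bound on $\bar L(T)$ for every tree of average cost at most $D$.*

*Proof.* Let $d=16D$ and $\theta=R/\sqrt d\le1/4$. Let $x$ be uniform on the unit sphere. The labels are $y\in\{\pm1\}^d$, with $w_y=\theta y$ and zero biases. The excess loss is $\mathbb E\,\mathrm{KL}(f_x\|q)$, where $f_x=f(\cdot|x)$.

The log normalizer $\psi(x)=\sum_i\log(2\cosh\theta x_i)$ has Hessian at least $(\theta^2/2)I$ on $B$. Hence

$$\sum_y\sqrt{f_x(y)f_{x'}(y)}=\exp\Big(\psi\big(\tfrac{x+x'}2\big)-\tfrac{\psi(x)+\psi(x')}2\Big)\le e^{-\theta^2\|x-x'\|^2/16}.$$

If $\|x-x'\|^2\ge2$, then (3) gives, for every $q$,

$$\tfrac12\mathrm{KL}(f_x\|q)+\tfrac12\mathrm{KL}(f_{x'}\|q)\ge\tfrac14\|\sqrt{f_x}-\sqrt{f_{x'}}\|_2^2\ge\tfrac12(1-e^{-\theta^2/8})\ge\frac{\theta^2}{32}. \tag{12}$$

Consider the first $2D$ queries, orthogonalized and padded as before. Split $x=x_\parallel+x_\perp$ along their span. By rotation invariance, applied one query at a time, $\mathbb E\|x_\parallel\|^2=2D/d=1/8$. Moreover, given the answers and the algorithm's randomness, $x_\perp$ is uniform on a sphere in the orthogonal complement.

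By Markov's inequality, with probability at least $1-\frac12-\frac14$ the algorithm has stopped by then and $\|x_\perp\|^2\ge1/2$. This event is determined by the answers and the randomness. On it, $q$ is fixed and the conditional law of $x$ is invariant under $x_\perp\mapsto-x_\perp$. Apply (12) with $x'=x_\parallel-x_\perp$. The excess loss is at least $\theta^2/128=R^2/(2048D)$. $\square$

### 6.3. Comparing the Three Goals

Table 1 collects the matching bounds.

| Goal | Dot products | Attained by | Lower bound |
|---|---|---|---|
| Report probabilities with small excess log loss $\varepsilon$ | $\Theta(R^2/\varepsilon)$ | Rule A | Theorem 5 |
| Small constant error at small margin $\gamma$, for $K\ge\gamma^{-7}$ | $\Theta(\log K/\gamma^2)$ | Rule A | Theorem 4 |
| Draw a label from $f(\cdot\mid x)$ exactly | $\Theta(R^2/\log R)$ | Theorem 3 | Theorem 4 |

Table 1. Worst-case expected cost for features in the unit ball. Each upper bound is attained by a label tree, and each lower bound holds for all query algorithms.

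## 7. Conclusion

For bounded features, the norm of a softmax classifier bounds the number of dot products needed to replace it with a probabilistic label tree, however many classes it has. Greedy growth on the Jensen bound attains the best possible worst-case rate for that bound. The full model can do more, and reproduces the softmax exactly at the optimal cost. We have not determined whether the rates for Rule B are tight, or how few nodes a tree of optimal cost can have.
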